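# Capacitated Facility Location: Relaxed Separation of Flow Cover and Effective Capacity Inequalities in Randomized Pseudo-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aardal showed that the flow cover inequalities for capacitated facility location can be separated in polynomial time when the capacities are equal and the client set is fixed. We study the problem without these two assumptions.

For integral capacities and demands we give a randomized algorithm with the following property. If a point of the linear relaxation violates a flow cover or effective capacity inequality, for any choice of depots, clients and arcs, then with high probability the algorithm returns a valid inequality that cuts off the point. The expected running time is polynomial in the input size and the largest capacity. If only violations exceeding ε times the largest capacity are to be detected, it is polynomial in the input size and 1/ε.

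The inequality returned may lie outside the two families. We show that finding a violated flow cover inequality itself is strongly NP-hard, even with equal capacities and equal demands. Nevertheless, our algorithm yields in randomized pseudo-polynomial time a lower bound at least as strong as the one given by both families together.

*Key words:* Cutting planes; Separation; Location problems; Randomized algorithms.

---

Cutting plane methods for the capacitated facility location (CFL) problem use the flow cover inequalities of Padberg, Van Roy and Wolsey (1985) and the effective capacity inequalities of Aardal, Pochet and Wolsey (1995). To separate them one must choose a set of depots, a set of clients and, for the second family, a set of arcs. Aardal (1998, Theorem 8 in the report version) gave a polynomial algorithm for flow covers with equal capacities and a fixed client set, and heuristics for the other cases. For a fixed client set and unequal capacities, her knapsack formulation can be solved in pseudo-polynomial time by dynamic programming. Neither method chooses among the exponentially many client sets. Kolliopoulos and Moysoglou (2014) remark that they know no efficient separation algorithm for the effective capacity inequalities. An, Singh and Svensson (2017) introduced a strong relaxation with one multi-commodity flow system for each partial assignment of the clients. They separate it for a given assignment and leave its full separation open.

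We give an algorithm that handles all client sets and all arc sets at once, for arbitrary integral capacities. It solves the separation problem in the *relaxed* sense: if a member of either family is violated, it finds a violated valid inequality, possibly of another form. The algorithm is randomized and pseudo-polynomial. In particular it is polynomial for unit demands, where no capacity need exceed the number of clients. We know of no earlier algorithm with this guarantee, even for equal capacities.

In its own setting Aardal's algorithm remains preferable, as it is deterministic and polynomial for data in binary. It also covers the inequalities of Leung and Magnanti (1989) in which a minimal cover is enlarged while its excess is kept. Our result does not extend to those.

Section 1 contains the formulation and notation. In Section 2 we write the two families in a common form, and prove the hardness result that explains why other inequalities are admitted as output.

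In Section 3 we associate a linear system with each integral assignment of the demand. The system implies every inequality of the two families that is tight at that assignment with all depots open, in the spirit of primal separation (see Letchford and Lodi (2003)). The idea of rerouting relative to a reference assignment comes from An et al. (2017). Their commodities are unassigned clients, while ours are closed depots, whose effects are added up as in the submodular inequalities of Wolsey (1989).

Section 4 contains the main result, Theorem 7. It shows that a suitable assignment can be found by a random walk. The transition rule is a Doob $h$-transform. As in the contraction algorithm of Karger and Stein (1996), the analysis follows one unknown cut and shows that a run succeeds with inverse polynomial probability.

## 1 Problem Formulation

We are given depots $M=\{1,\dots,m\}$ with capacities $m_j$, and clients $N=\{1,\dots,n\}$ with demands $d_k$. For a vector $a$ and an index set $S$ we write $a(S)=\sum_{e\in S}a_e$, and we let $a^+=\max(0,a)$ componentwise. Throughout, **capacities and demands are positive integers**, and $\sum_j m_j\ge d(N)$. CFL asks for the minimum of a rational linear function over the set $X^{CFL}$ of all $(v,y)\in\mathbb R^{m\times n}\times\{0,1\}^m$ with

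$$\sum_{j\in M}v_{jk}=d_k,\qquad k\in N,\tag{1}$$

$$\sum_{k\in N}v_{jk}\le m_jy_j,\qquad j\in M,\tag{2}$$

$$0\le v_{jk}\le d_ky_j,\qquad j\in M,\ k\in N.\tag{3}$$

The linear relaxation, with $0\le y_j\le1$, is denoted by $X^{LP}$. We abbreviate $z_j=1-y_j$. The flows that are feasible with all depots open form the transportation polytope

$$T=\Big\{u\in\mathbb R_+^{m\times n}:\ \sum_j u_{jk}=d_k\ (k\in N),\ \ \sum_k u_{jk}\le m_j\ (j\in M)\Big\}.$$

It is convenient to treat flows and slacks alike. Depot $j$ has a set $E_j$ of $2n+1$ *positions*, written $(j,k)$ and $(j,\bar k)$ for $k\in N$, and $(j,0)$. Let $E=\bigcup_jE_j$. For a matrix $u$ define $\sigma(u)\in\mathbb R^E$ by

$$\sigma(u)_{jk}=u_{jk},\qquad \sigma(u)_{j\bar k}=d_k-u_{jk},\qquad \sigma(u)_{j0}=m_j-\sum_{k\in N}u_{jk}.$$

For every $u\in T$ the vector $\sigma(u)$ is nonnegative, and its entries sum to

$$D=\sum_{j\in M}m_j+(m-1)\,d(N)\ \le\ m^2\max_j m_j.\tag{4}$$

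Let $h=\sigma(0)\ge0$, so that $h$ describes depots that are open and empty. To $(v,y)\in X^{LP}$ we associate the vector $x$ given by

$$x_e=\sigma(v)_e-h_ez_j,\qquad e\in E_j,\ j\in M.\tag{5}$$

Its entries are the slacks of (2) and (3), so $x\ge0$.

## 2 The Flow Cover and Effective Capacity Inequalities

**Definition 1** Choose $J\subseteq M$ and $K\subseteq N$. For each $j\in J$ choose a set $K_j\subseteq K$ and a number $\mu_j\in\{m_j,d(K_j)\}$, such that the *excess* $\lambda=\sum_{j\in J}\mu_j-d(K)$ is positive. The family $\mathcal F$ consists of all inequalities

$$\sum_{j\in J}\sum_{k\in K_j}v_{jk}+\sum_{j\in J}(\mu_j-\lambda)^+(1-y_j)\le d(K).\tag{6}$$

The *flow cover* inequalities are those with $K_j=K$ and $\mu_j=m_j$ for all $j\in J$. The *effective capacity* inequalities are those with $\mu_j=\min(m_j,d(K_j))$ for all $j\in J$. The *violation* of (6) at a point is its left-hand side minus its right-hand side.

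Given an inequality (6), let $J^+=\{j\in J:\mu_j>\lambda\}$ and $B=\bigcup_{j\in J}B_j$, where

$$B_j=\begin{cases}\{(j,0)\}\cup\{(j,k):k\in N\setminus K_j\}&\text{if }\mu_j=m_j,\\ \{(j,\bar k):k\in K_j\}&\text{otherwise.}\end{cases}$$

**Lemma 1** *We have $h(B_j)=\mu_j$ for $j\in J$, and $\sigma(u)(B)\ge\lambda$ for all $u\in T$. The violation of (6) at $(v,y)\in X^{LP}$ is*

$$\delta=(1-\phi)\lambda-b,\tag{7}$$

*where $\phi=z(J^+)$ and*

$$b=\sigma(v)(B)-\sum_{j\in J^+}\mu_jz_j=x(B)+\sum_{j\in J\setminus J^+}\mu_jz_j\ \ge 0.\tag{8}$$

**Proof.** In both cases $\sigma(u)(B_j)=\mu_j-\sum_{k\in K_j}u_{jk}$. Taking $u=0$ gives the first claim, and with (5) also the equality in (8). Summing over $J$ gives

$$\sigma(u)(B)=\lambda+d(K)-\sum_{j\in J}\sum_{k\in K_j}u_{jk},$$

which is at least $\lambda$ on $T$. For $u=v$ the same identity shows that the violation is $\lambda-\sigma(v)(B)+\sum_{j\in J^+}(\mu_j-\lambda)z_j$. This is (7). ■

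In particular all of $\mathcal F$ is valid. At a point of $X^{CFL}$ either $\phi\ge1$, or $\phi=0$ and $b=\sigma(v)(B)\ge\lambda$.

We next show that the fixed client set cannot simply be dropped from Aardal's theorem. The proof adapts the reduction used by Matula and Shahrokhi (1990) for the sparsest cut problem.

**Proposition 2** *It is NP-complete to decide whether a given point of $X^{LP}$ violates a flow cover inequality, even if $m=n$, all capacities equal $n$, and all demands equal $n-1$.*

**Proof.** Membership in NP is clear. Given a graph $G$ with $q\ge2$ vertices and $p$ edges, and an integer $1\le\ell\le p$, it is NP-complete to decide whether $G$ has a cut with at least $\ell$ edges (Garey, Johnson and Stockmeyer (1976)).

Add a twin for each vertex, and index both depots and clients by the resulting $n=2q$ elements. Let $w_{jk}=qp$ if $j$ and $k$ are twins, $w_{jk}=1$ if $jk$ is an edge of $G$, and $w_{jk}=0$ otherwise. Write $w[J]=\sum_{j\in J,\,k\notin J}w_{jk}$ and $\beta=p+(\ell-1)/q^2$. Consider the condition

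$$w[J]>\beta\,|J|\,(n-|J|).\tag{9}$$

Let $s=\min(|J|,n-|J|)$. Condition (9) fails for $s=0$. It also fails for $1\le s<q$, since then

$$w[J]\le sqp+p\le ps(q+1)\le\beta s(n-s).$$

For $s=q$ the right-hand side of (9) is $q^2p+\ell-1$. If $J$ leaves some pair of twins unseparated, then $w[J]\le(q-1)qp+p\le q^2p$. Otherwise $w[J]$ is $q^2p$ plus the size of the cut that $J$ induces in $G$, and every cut arises in this way. Hence some $J$ satisfies (9) if and only if $G$ has a cut with at least $\ell$ edges.

Now define

$$y_j=1-\frac1n,\qquad v_{jk}=\frac1n\Big(1+\frac{\beta-w_{jk}}{qp}\Big)\quad(j\ne k),\qquad v_{jj}=n-1-\sum_{k\ne j}v_{jk}.$$

Since $\beta$ and $w_{jk}$ lie in $[0,qp]$, we have $0\le v_{jk}\le2/n$ for $j\ne k$. Thus $v_{jj}\ge n-3\ge n/4$. With $v[J]$ defined like $w[J]$,

$$v[J]=\frac{|J|(n-|J|)}n+\frac{\beta|J|(n-|J|)-w[J]}{nqp}.\tag{10}$$

Singletons do not satisfy (9), so (10) gives $v_{jj}\le(n-1)(1-1/n)=d_jy_j$. The off-diagonal entries also satisfy (3), and all row and column sums of $v$ equal $n-1$. Hence $(v,y)\in X^{LP}$.

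The flow cover inequality for $J$ and $K$ has excess $\lambda=n(|J|-|K|)+|K|$. It can be violated only if $0<\lambda<n$, which forces $|J|=|K|=\lambda$. Its violation is then

$$\frac{\lambda(n-\lambda)}n-\sum_{j\notin J}\sum_{k\in K}v_{jk}.$$

If $K\ne J$, the sum contains a diagonal entry, which is at least $n/4$, and the violation is not positive. If $K=J$, then by (10) and the symmetry of $v$ it is positive exactly when (9) holds. ■

## 3 The Exchange Inequalities

We now compare a fractional point with an integral reference flow $u$. We regard $\sigma(u)$ as a placement of $D$ tokens on the positions. The tokens are of three kinds, whose purpose will appear in Section 4.

**Definition 2** A *state* is a tuple $s=(u,g^1,g^2,g^3)$, where $u\in T$ is integral and $g^1,g^2,g^3\in\mathbb Z_+^E$ have sum $g=\sigma(u)$. These three vectors count the *old*, *marked* and *unmarked* tokens, respectively.

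For a given state, let $P_0$ be the set of all $(u',R^1,R^2,R^3,A)$ such that

$$u'\in T,\qquad 0\le R^a\le g^a\ \ (a=1,2,3),\qquad A\ge0,\qquad \sigma(u')=g-R+A,\tag{11}$$

where $R=R^1+R^2+R^3$. Thus $u'$ is obtained by removing the tokens $R$ and adding the tokens $A$. The set $P_0$ is a polytope, and it contains $(u,0,0,0,0)$.

For $i\in M$ let $P_i$ be the face of $P_0$, possibly empty, on which $u'_{ik}=0$ for all $k\in N$ and $R^a_e=g^a_e$ for all $e\in E_i$ and all $a$. On this face depot $i$ is emptied and all its tokens are replaced, so that

$$A_e=h_e\qquad\text{for } e\in E_i.\tag{12}$$

**Lemma 3** *The polytopes $P_0,\dots,P_m$ have integral vertices.*

**Proof.** Restrict the constraint matrix of (11) to the variables $u'$. Up to sign, each nonzero row is then a unit row or a row of the incidence matrix of a bipartite graph. This submatrix is therefore totally unimodular. Apart from its bounds, each remaining variable occurs in one equation, with coefficient $\pm1$. Hence the whole matrix is totally unimodular. The right-hand sides are integers, so $P_0$ and its faces have integral vertices. ■

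A *move* $\omega$ consists of a *label* $i\in\{0\}\cup M$ and an integral point $(u_\omega,R^1_\omega,R^2_\omega,R^3_\omega,A_\omega)$ of $P_i$. We put $z_0=1$.

**Definition 3** An *exchange* for $(v,y)\in X^{LP}$ at a state is a finite set of moves $\omega$ with *rates* $\rho_\omega>0$ such that

- (a) for each $i\in\{0\}\cup M$, the rates of the moves with label $i$ sum to $z_i$;
- (b) $\sum_\omega\rho_\omega R^a_\omega=g^a$ for $a=1,2,3$;
- (c) $\sum_\omega\rho_\omega A_\omega=\sigma(v)$.

**Proposition 4** *Every $(v,y)\in X^{CFL}$ has an exchange at every state.*

**Proof.** Let $C=\{i\in M:y_i=0\}$. Introduce a dummy client $0$, and put $u_{j0}=\sigma(u)_{j0}$ and $v_{j0}=\sigma(v)_{j0}$. The extended matrices are nonnegative and have the same row and column sums.

For $j\in M$ and $k\in N\cup\{0\}$, send $|v_{jk}-u_{jk}|$ units from $j$ to $k$ if $v_{jk}>u_{jk}$, and from $k$ to $j$ if $v_{jk}<u_{jk}$. This is a circulation, and we decompose it into flows on simple directed cycles. The only arc that can leave a depot of $C$ goes to client $0$. A simple cycle enters client $0$ at most once, so it contains at most one depot of $C$.

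For $i\in C$ let $u^i$ be obtained from $u$ by making the changes along the cycles through $i$. Let $u^0$ be obtained by making the changes along the cycles that avoid $C$. Each entry of $u^i$ lies between the corresponding entries of $u$ and $v$, and row and column sums are preserved. Thus $u^i\in T$ after deletion of the dummy column. For $i\in C$, row $i$ of $u^i$ equals row $i$ of $v$, which is zero on $N$. Moreover, the vectors $\sigma(u^i)-g$, $i\in C\cup\{0\}$, sum to $\sigma(v)-g$, and no two of them have opposite signs at any position.

Let $\xi=\min(g,\sigma(v))$ componentwise. For $i\in C$ let $\xi^i$ equal $\xi$ on $E_i$ and zero elsewhere, and let $\xi^0=\xi-\sum_{i\in C}\xi^i$. For $i\in C\cup\{0\}$ put

$$R_{(i)}=(g-\sigma(u^i))^++\xi^i,\qquad A_{(i)}=(\sigma(u^i)-g)^++\xi^i.$$

These vectors are nonnegative, and $\sigma(u^i)=g-R_{(i)}+A_{(i)}$. By the sign property,

$$\sum_iR_{(i)}=(g-\sigma(v))^++\xi=g,\qquad \sum_iA_{(i)}=(\sigma(v)-g)^++\xi=\sigma(v).$$

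In particular $R_{(i)}\le g$. For $i\in C$ we have $R_{(i)}=g$ on $E_i$, since $\sigma(u^i)=\sigma(v)$ there.

At each position with $g_e>0$, split $R_{(i)}$ among the three kinds in the proportions $g^a_e/g_e$. This gives a point of $P_i$ for every $i\in C\cup\{0\}$. By Lemma 3 each of these points is a convex combination of moves with label $i$. Taking the coefficients as rates gives (a)–(c). ■

**Proposition 5** *Given a state and a rational point $(v^*,y^*)\in X^{LP}$, a deterministic polynomial algorithm finds either an exchange for $(v^*,y^*)$ at the state, or an inequality that is valid for $X^{CFL}$ and violated by $(v^*,y^*)$. The encoding length of the inequality is polynomial in that of the capacities and demands.*

**Proof.** Write the defining system of $P_i$ as $Q_i\pi\le p_i$. Consider the following system in the vectors $\pi^0,\dots,\pi^m$, where $R^a(\pi^i)$ and $A(\pi^i)$ denote blocks of $\pi^i$:

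$$Q_i\pi^i\le z_ip_i\ \ (i=0,\dots,m),\qquad \sum_iR^a(\pi^i)=g^a\ \ (a=1,2,3),\qquad \sum_iA(\pi^i)=\sigma(v).\tag{13}$$

An exchange for $(v,y)$ gives a solution: let $\pi^i$ be the sum of its moves with label $i$, weighted by their rates.

Conversely, suppose that (13) has a solution. If $z_i=0$, then $\pi^i$ lies in the recession cone of $P_0$ and is therefore zero. If $z_i>0$, then $\pi^i/z_i\in P_i$. A rational point of an explicitly given rational polytope in $\mathbb R^r$ can be written in polynomial time as a convex combination of at most $r+1$ vertices (Grötschel, Lovász and Schrijver (1988), Chapter 6). We do this for each $\pi^i/z_i$ and multiply the coefficients by $z_i$. By Lemma 3 the result is an exchange.

Finally, write (13) as $Q\pi\le p(v,y)$. The matrix $Q$ has entries $0,\pm1$, and $p$ is affine with integral coefficients of absolute value at most $D$. If the system is infeasible at $(v^*,y^*)$, then Farkas' lemma and linear programming give a vertex $\alpha$ of

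$$\Big\{\alpha\ge0:\ \alpha^\top Q=0,\ \sum_l\alpha_l=1\Big\}$$

with $\alpha^\top p(v^*,y^*)<0$. By Proposition 4 the inequality $\alpha^\top p(v,y)\ge0$ is valid for $X^{CFL}$. Its encoding length is as claimed because $\alpha$ is a vertex. ■

We call the inequalities obtained in this way *exchange inequalities*. To relate them to $\mathcal F$, fix an inequality (6), and call a move *good* if its label is not in $J^+$.

**Lemma 6** *Suppose that $(v,y)\in X^{LP}$ violates (6) and has an exchange at a state with token vector $g$. Then*

$$\sum_{\omega\ \mathrm{good}}\rho_\omega A_\omega(B)\le b\qquad\text{and}\qquad g(B)\ge\lambda+1.$$

**Proof.** By (12) and Lemma 1, a move with label $j\in J^+$ has $A_\omega(B)\ge\mu_j$. The first claim now follows from (a), (c) and (8).

The moves that are not good have total rate $\phi$, and each removes at most $g(B)$ tokens from $B$. Since (6) is violated, (7) gives $(1-\phi)\lambda>b\ge0$. Using (b) and Lemma 1, we obtain

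$$\sum_{\omega\ \mathrm{good}}\rho_\omega R_\omega(B)\ge(1-\phi)g(B)\ge(1-\phi)\lambda>b.$$

So some good move has $R_\omega(B)>A_\omega(B)$. Moves are integral, and hence $g(B)\ge\sigma(u_\omega)(B)+1\ge\lambda+1$. ■

Thus at a state with $g(B)=\lambda$, Proposition 5 cuts off every point that violates (6). The difficulty is that $B$ is unknown.

## 4 The Separation Algorithm

**Theorem 7** *There is a randomized algorithm with the following properties. Its input is an instance of CFL with integral capacities and demands, a rational point $(v^*,y^*)\in X^{LP}$, and rational numbers $\Delta\ge0$ and $0<\eta\le1/2$. Let $\kappa=\lceil D/\max(1,\Delta)\rceil$.*

1. *Any inequality that the algorithm returns is valid for $X^{CFL}$ and violated by $(v^*,y^*)$.*
2. *If some inequality of $\mathcal F$ has violation greater than $\Delta$ at $(v^*,y^*)$, then the algorithm returns an inequality with probability at least $1-\eta$.*
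3. *The expected running time is at most $\kappa^3\log(1/\eta)$ times a polynomial in the input size.*

**Remark:** With $\Delta=0$ every violation is detected, however small, and (4) gives $\kappa\le m^2\max_jm_j$. With $\Delta=\varepsilon\max_jm_j$ we have $\kappa\le\lceil m^2/\varepsilon\rceil$, whatever the size of the data.

From now on $x$, $z$, $\phi$ and $b$ refer to the point $(v^*,y^*)$.

### 4.1 A Random Walk on the States

The walk repeatedly computes an exchange and executes one of its moves. It should avoid the labels in the unknown set $J^+$. We achieve this with sufficient probability by favouring moves that preserve old tokens. The marks allow the walk to skip irrelevant moves, which makes its length independent of how small the violation is.

For a position $e\in E_j$ and a label $i$, define

$$r(e,i)=\begin{cases}h_ez_j&\text{if }i=j,\\ x_e&\text{if }i\ne j.\end{cases}$$

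Let $\Theta$ consist of $0$ and all these numbers, so that $|\Theta|\le2|E|+1$. Fix a threshold $\theta\in\Theta$.

The *successor* $s_\omega$ of a state $s$ under a move $\omega$ with label $i$ has flow $u_\omega$. Its tokens are obtained by removing $R^a_\omega$ from $g^a$ for $a=1,2,3$, and then adding $A_\omega$. The tokens added at position $e$ are marked if $r(e,i)\le\theta$, and unmarked otherwise. Old tokens are never created. Let $M_\omega$ be the number of marked tokens that $\omega$ adds.

**Observation 1** *Every exchange for $(v^*,y^*)$ satisfies $\sum_\omega\rho_\omega M_\omega\le2|E|\theta$.*

Indeed, let $e\in E_j$. By (12) and (a), the moves with label $j$ add tokens at $e$ at total rate $h_ez_j$. By (c) and (5), the other moves do so at total rate $x_e$. Each of these two groups adds marked tokens at $e$ only if its rate is at most $\theta$.

Call a move *active* if it removes at least one old or marked token. Let $o(s)=g^1(E)$ be the number of old tokens in state $s$.

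**Procedure WALK$(\theta,H)$.** Start from any integral $u\in T$, with all $D$ tokens old. Perform the following iteration at most $H$ times, where $s$ is the current state.

1. Apply Proposition 5 to $s$. If it gives an inequality, return it. Otherwise consider the exchange found, and let $W$ be the total rate of its active moves.
2. Apply Proposition 5 to $s_\omega$ for every active move $\omega$ of this exchange. If an inequality is found, return it.
3. If $W=1$, stop without output. Otherwise choose an active move $\omega$ with probability
$$\frac{\rho_\omega\,o(s_\omega)}{(W-1)\,o(s)},\tag{14}$$
and replace $s$ by $s_\omega$.

To see that Step 3 is well defined, note that only active moves remove old tokens. Hence (b) gives

$$\sum_{\omega\ \mathrm{active}}\rho_\omega\,o(s_\omega)=(W-1)\,o(s).\tag{15}$$

If $o(s)\ge1$, it follows that $W\ge1$, and that the numbers (14) sum to one when $W>1$. A successor without old tokens has probability zero, so $o(s)\ge1$ throughout the walk. By (a) we also have $W\le m+1$.

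### 4.2 Analysis of the Walk

Fix an inequality (6) with violation $\delta>0$ at $(v^*,y^*)$. We analyse the walk whose threshold $\theta\in\Theta$ is the largest of $0$ and the numbers $r(e,i)$ with $e\in B$ and $i\notin J^+$. With this threshold, every token that a good move adds to $B$ is marked. By (8) and $h(B_j)=\mu_j$, we have $\theta\le b$. Put

$$\gamma=(1-\phi)(\lambda+1)-b=\delta+(1-\phi).$$

Since $0\le b<(1-\phi)\lambda$, we have

$$\delta\le\gamma,\qquad \delta\le\lambda,\qquad \theta\le\gamma\lambda.\tag{16}$$

For a state $s$ define

$$L(s)=\lambda+1-g^2(B)-g^3(B),$$

and if $o(s)\ge1$ define the potential $\Psi(s)=L(s)^+/o(s)$. If $(v^*,y^*)$ has an exchange at $s$, then Lemma 6 gives

$$L(s)\le g^1(B)\le o(s).\tag{17}$$

Call $s$ *live* if $L(s)>0$ and $g^3(B)=0$. The initial state is live and has potential $(\lambda+1)/D$.

**Observation 2** *If $s$ is live and $s_\omega$ is not, then $L(s_\omega)\le0$.*

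A good move adds no unmarked token to $B$, so its successor can fail to be live only through $L(s_\omega)\le0$. A move with label $j\in J^+$ adds at least $\mu_j\ge\lambda+1$ tokens to $B$, none of them old. This also gives $L(s_\omega)\le0$.

**Lemma 8** *Suppose that an iteration starts in a live state $s$ and reaches Step 3. Then $W>1$, and the chosen move $\omega$ satisfies*

$$\mathbb E\,\Psi(s_\omega)\ge\Psi(s)+\frac{\gamma}{(W-1)D},\qquad \mathbb E\,M_\omega\le\frac{2|E|\theta}{W-1}.$$

**Proof.** Let $\Gamma$ be the set of active good moves. The other active moves have some total rate $\phi'\le\phi$, so $\Gamma$ has total rate $W-\phi'$. Put $\nu=g^2(B)$. Since $g^3(B)=0$,

$$L(s)+\nu=\lambda+1,\qquad L(s_\omega)=L(s)+R^2_\omega(B)-A_\omega(B).$$

Only active moves remove marked tokens, and each has $R^2_\omega(B)\le\nu$. Hence (b) gives

$$\sum_{\omega\in\Gamma}\rho_\omega R^2_\omega(B)\ge(1-\phi')\nu.$$

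Combining this with the first claim of Lemma 6, we get

$$\begin{aligned}\sum_{\omega\in\Gamma}\rho_\omega L(s_\omega)&\ge(W-\phi')L(s)+(1-\phi')\nu-b\\&=(W-1)L(s)+(1-\phi')(\lambda+1)-b\\&\ge(W-1)L(s)+\gamma.\end{aligned}\tag{18}$$

Step 2 returned no inequality, so (17) holds at the successor under every active move. By (15), the left-hand side of (18) is therefore at most $(W-1)o(s)$. The right-hand side is positive, and so $W>1$.

An active move with $o(s_\omega)=0$ has $L(s_\omega)^+=0$ by (17). Thus (14) and (18) yield

$$\mathbb E\,\Psi(s_\omega)=\frac{\sum_{\omega\ \mathrm{active}}\rho_\omega L(s_\omega)^+}{(W-1)\,o(s)}\ \ge\ \Psi(s)+\frac{\gamma}{(W-1)\,o(s)}.$$

As $o(s)\le D$, this proves the first bound. For the second, $o(s_\omega)\le o(s)$ shows that the probability (14) is at most $\rho_\omega/(W-1)$. Now apply Observation 1. ■

**Lemma 9** *Let $\kappa\ge D/\max(1,\delta)$ be an integer, and let $H=6|E|\kappa^2$. With the above threshold, WALK$(\theta,H)$ returns an inequality with probability at least $1/(2\kappa)$.*

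**Proof.** Let $s_0,s_1,\dots$ be the states visited. We may assume that there is an exchange at $s_0$, since otherwise the first iteration succeeds. Let $\tau$ be the least $t$ such that $t=H$, or $s_t$ is not live, or the iteration starting in $s_t$ returns an inequality.

By Lemma 8 each iteration $t<\tau$ executes a move, so $\tau$ is well defined. Let $W_t$ be the value of $W$ in iteration $t$, and put

$$Y=\sum_{t<\tau}\frac1{W_t-1}.$$

Because of Step 2, there is an exchange at each of $s_0,\dots,s_\tau$. Hence $\Psi(s_\tau)\le1$ by (17). Steps 1 and 2 are deterministic, so the event $t<\tau$ and the value $W_t$ are determined before the random choice in iteration $t$. Summing the first bound of Lemma 8 over these iterations gives

$$1\ \ge\ \mathbb E\,\Psi(s_\tau)\ \ge\ \frac{\lambda+1}D+\frac\gamma D\,\mathbb E\,Y.\tag{19}$$

In particular $\mathbb E\,Y\le D/\gamma$. We claim that

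$$\mathbb E\,\tau\le3|E|\kappa^2\,\frac{\lambda+1}D.\tag{20}$$

*Case 1: $\delta>1$.* Since $W_t-1\le m$, we have $\tau\le mY$. By (16),

$$\mathbb E\,\tau\le\frac{mD}\delta\le m\Big(\frac D\delta\Big)^2\frac\lambda D.$$

This implies (20), because $m\le|E|$ and $D/\delta\le\kappa$.

*Case 2: $\delta\le1$.* Every executed move removes an old or a marked token. So $\tau$ is at most $D$ plus the number of marked tokens added in the first $\tau$ moves. The second bound of Lemma 8 and (16) give

$$\mathbb E\,\tau\le D+2|E|\theta\,\mathbb E\,Y\le D+2|E|\lambda D\le3|E|\lambda D.$$

This implies (20), because $D\le\kappa$.

By (20) and Markov's inequality, $\tau=H$ has probability at most $(\lambda+1)/(2D)$. By Observation 2, $\Psi(s_\tau)=0$ unless $s_\tau$ is live. Since $\Psi(s_\tau)\le1$, (19) shows that $s_\tau$ is live with probability at least $(\lambda+1)/D$.

Hence with probability at least $(\lambda+1)/(2D)$ we have both $\tau<H$ and $s_\tau$ live. In that event an inequality is returned. Finally $\lambda+1\ge\max(1,\delta)$, so $(\lambda+1)/(2D)\ge1/(2\kappa)$. ■

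**Proof of Theorem 7.** For every $\theta\in\Theta$, run WALK$(\theta,6|E|\kappa^2)$ independently $2\kappa\lceil\log_2(1/\eta)\rceil$ times, and return the first inequality found. Property 1 follows from Proposition 5.

If some member of $\mathcal F$ has violation $\delta>\Delta$, then $\kappa\ge D/\max(1,\delta)$, and Lemma 9 applies to one of the thresholds. All runs with that threshold fail with probability at most $\exp(-\lceil\log_2(1/\eta)\rceil)\le\eta$. This is Property 2.

There are $O(|E|^2\kappa^3\log(1/\eta))$ iterations in total. An initial flow can be found greedily. Every state consists of integers between $0$ and $D$, so encoding lengths do not grow along the walk. An iteration applies Proposition 5 polynomially many times. It then samples from a rational distribution of polynomial encoding length, which takes expected polynomial time with fair coins. Property 3 follows. ■

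### 4.3 Computing a Lower Bound

Relaxed separation is enough for computing bounds. The argument is a standard use of the ellipsoid method; see Carr, Fleischer, Leung and Phillips (2000) for a similar one. Let $\zeta^{\mathcal F}$ be the minimum cost of a point of $X^{LP}$ that satisfies every inequality of $\mathcal F$.

**Corollary 10** *Let capacities and demands be integral, and let $0<\eta\le1/2$. In expected time polynomial in the input size, $\max_jm_j$ and $\log(1/\eta)$, one can compute polynomially many valid inequalities for $X^{CFL}$ such that, with probability at least $1-\eta$, adding them to $X^{LP}$ gives a linear program of value at least $\zeta^{\mathcal F}$.*

**Proof.** We use the ellipsoid method in the following form (Grötschel et al. (1988), Chapter 6). Suppose that each point it queries is answered by a violated inequality of encoding length at most $\varphi$. Then it stops in time polynomial in $\varphi$ and the dimension, and the inequalities given have no common solution.

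For a trial value $\zeta$, answer each query by a violated constraint of $X^{LP}$ if there is one, and otherwise by the constraint that the cost is at most $\zeta$, if that is violated. If neither applies, use Theorem 7 with $\Delta=0$.

If Theorem 7 returns nothing, end the trial. Unless that call has erred, the queried point satisfies all of $\mathcal F$, and so $\zeta^{\mathcal F}\le\zeta$. If instead every query is answered, then the exchange inequalities collected raise the value of the linear relaxation above $\zeta$.

Apply binary search to $\zeta$, between the value of the linear relaxation and the cost of any feasible solution, and keep all exchange inequalities found. Both $\zeta^{\mathcal F}$ and the value of the resulting linear program are attained at vertices of polytopes whose inequalities have polynomial encoding length. If these two values differ, they therefore differ by at least $2^{-c}$, for a known $c$ polynomial in the input size. Once the search interval is shorter than $2^{-c}$, the linear program has value at least $\zeta^{\mathcal F}$.

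The number of calls to Theorem 7 is bounded by a polynomial in the input size. We give each call the error probability $\eta$ divided by this bound. ■

## 5 Concluding Remarks

With a free client set, finding a violated flow cover inequality is strongly NP-hard even for equal capacities. For integral data, however, any point that violates a flow cover or effective capacity inequality can be cut off in randomized pseudo-polynomial time. The algorithm never identifies the depots, clients or arcs of the violated inequality. Nor does it solve the separation problem for the whole family of exchange inequalities.

We have not implemented the algorithm, and the bound on the number of linear programs it solves is large. It remains open whether the randomization can be removed, and whether the case $\Delta=0$ can be handled in time polynomial in the input size alone. The analysis also uses the fact that emptying one depot of $J^+$ places more than $\lambda$ new tokens on $B$, while every state has at least $\lambda$ tokens there. We do not know how to extend it to the single depot inequalities, the general submodular inequalities, or the enlarged covers of Leung and Magnanti (1989).
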